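# Optimal Correction of an Arbitrary Predictor for Removing Gaussian Noise of Known Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**—A predictor–corrector method is introduced for denoising $N$ samples affected by Gaussian white noise of known variance $\sigma^2$. The predictor is any measurable function of the same data and is used only through $O(N)$ evaluations. It is shown that the corrected solution attains the asymptotic minimax $L_2$ risk, with the exact constant, simultaneously over all Sobolev balls and all Besov balls with negligible truncation error. Moreover, at every signal, the correction increases the risk of the predictor by at most $O(\sigma^2N^{-3/4}\log^{5/4}N)$ and its root risk by at most $O(\sigma N^{-1/2}\log N)$. For smoothness above $3/2$, both orders are unavoidable for some predictors. For smoothness below $3/2$, a second version of the method is still exactly minimax, and it increases the risk by less than any power of $1/N$. The same dichotomy is proved for every star-shaped class whose minimax risk is of larger order than $1/N$ and is polynomially separated from $N^{-3/4}$.

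**Index Terms**—Adaptive estimation, Besov spaces, black-box denoising, minimax risk, oracle inequality, predictor–corrector methods, TOWER, wavelets.

## I. INTRODUCTION

A denoising method can be judged by its guaranteed behavior over smoothness classes or by its error on the signals of a given application. Wavelet shrinkage is very successful in the first respect [3], and some wavelet estimators attain the exact minimax risk adaptively over Besov balls [4]. Methods tuned or trained for an application may be much more accurate on their own signals, but often nothing can be proved about them.

The TOWER method of Amato and Angelini [1] suggests a way to have both advantages. It takes the output of any method as a "predictor" and corrects it with the same data. Amato and Jin [2] obtained the optimal Sobolev rate when the predictor is linear wavelet regularization. For nonlinear predictors they observed improvements numerically and left the theory open. Behind their work lies a general question. Is there a corrector such that, for every predictor, the corrected solution

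a) converges optimally over the smoothness classes, and

b) is essentially as accurate as the predictor at every signal?

The published results known to us do not answer it. Sharp oracle inequalities for combining estimators on the same data are available for projections [5] and affine estimators [6]–[8], and there are oracle inequalities for Lipschitz estimators [9]. Recent work on correcting black boxes [10], [11] treats a fixed function that does not depend on the sample. Splitting the sample [12] runs the predictor at a higher noise level, where an arbitrary predictor may fail completely. Ordentlich [13] combined two arbitrary denoisers for the binary symmetric channel with excess loss $o(1)$ per symbol, which is too coarse to preserve a convergence rate. When the predictor is a Bayes rule, the question is also related to the restricted Bayes problem of Hodges and Lehmann [14].

In this paper, we answer the question affirmatively for Gaussian white noise of known variance, and we determine the price of the correction. The main tool is an explicit corrector satisfying two oracle inequalities whose remainders are bounded in terms of risks alone, independently of $N$. No regularity of the estimators is required. The price changes abruptly at smoothness $3/2$. Below this value, a) can be obtained while increasing the risk of the predictor by less than any power of $1/N$. Above it, the smallest possible increase for the worst predictor and signal has exact order $\sigma^2N^{-3/4}\log^{5/4}N$.

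Several ingredients are borrowed: the duplication of a Gaussian sample [12], the telescoping analysis of exponential weights [15], weight sharing [16], favoring one benchmark over another [17], and evaluating an irregular denoiser on slightly perturbed data [13]. The new step is to run the weights backward along an Ornstein–Uhlenbeck path that starts from the data and is centered at a rough estimate of the signal. The path keeps the noise level unchanged, and only its first step has to be compared with the law of the data.

Section II describes the model and the corrector. Section III contains the oracle inequalities and the convergence theorem. Section IV proves the lower bounds, and Section V discusses the scope of the results.

## II. BACKGROUND AND NOTATIONS

We observe
$$y_i=f(x_i)+\sigma z_i,\qquad 1\le i\le N=2^J,\quad J\ge1,$$
where the $z_i$ are independent standard Gaussian variables and $\sigma$ is known. Let $F$ and $Y$ be the orthogonal discrete wavelet transforms of $\{f(x_i)/\sqrt N\}$ and $\{y_i/\sqrt N\}$. Then
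$$Y\sim\mathcal N(F,\varepsilon^2I_N),\qquad \varepsilon=\sigma/\sqrt N. \tag{1}$$
As in [2], smoothness is measured on the coefficients $F$. For a possibly randomized estimator $S$, we use the normalized risk
$$R(S,F)=\varepsilon^{-2}E\|S-F\|^2 .$$
For a class $\Theta\subset\mathbb R^N$, we write $R(S,\Theta)=\sup_{F\in\Theta}R(S,F)$ and $R^*(\Theta)=\inf_SR(S,\Theta)$. A nonempty class is *star-shaped* if $\lambda\Theta\subset\Theta$ for $0\le\lambda\le1$. The letter $C$ denotes absolute constants, and
$$g(x)=x\log(e+x),\qquad \Omega(r)=1+g(\sqrt r).$$

The TOWER rule itself has neither property for general predictors. It maps the predictor $0$ to $0$, so a) fails. If the predictor is the constant $F$ and all $|F_k|/\varepsilon$ are large, it returns nearly $Y$, so b) fails.

Our corrector uses three Borel maps from $\mathbb R^N$ to $\mathbb R^N$:

- the *predictor* $P$;
- a *reference* $Q$, whose guarantees we wish to acquire;
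- an *anchor* $U$, which provides a rough estimate from data with doubled variance.

We put $R^+(U,F)=\varepsilon^{-2}E\|U(Y^+)-F\|^2$, where $Y^+\sim\mathcal N(F,2\varepsilon^2I_N)$. The *standard anchor* is $U(y)=\sqrt2\,Q(y/\sqrt2)$, for which
$$R^+(U,F)=2R(Q,F/\sqrt2). \tag{2}$$

Set
$$\tau=\sqrt2\,\varepsilon,\quad D=4\sqrt N,\quad m=2D^2=32N,\quad h=1/m,\quad \rho=\sqrt{1-h}.$$
Draw $W\sim\mathcal N(0,\varepsilon^2I_N)$ and let $Y^\pm=Y\pm W$. These are independent $\mathcal N(F,\tau^2I_N)$ vectors. Let $\Pi$ be the projection onto the closed ball $\mathcal B$ with center $Y^+$ and radius $2\tau\sqrt N$. Put $u=\Pi U(Y^+)$ and $X_0=(Y^--u)/\tau$. For $x\in\mathbb R^N$, let $y(x)=(Y^++u+\tau x)/2$, so that $y(X_0)=Y$. Define
$$\mu_1(x)=\frac{\Pi P(y(x))-u}{\tau},\qquad \mu_0(x)=\frac{\Pi Q(y(x))-u}{\tau},$$
$$\mu(x,p)=p\mu_1(x)+(1-p)\mu_0(x),\qquad 0\le p\le1.$$
These vectors lie in the ball $K=(\mathcal B-u)/\tau$, which has diameter $D$ and contains $0$.

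Two operations act on the weight of the predictor. The first is
$$\operatorname{update}(x,v,p)=\frac{pw_1}{pw_1+(1-p)w_0},\qquad w_j=\exp\Big(-\tfrac14\|v-\sqrt h\,\mu_j(x)\|^2\Big). \tag{3}$$
The second, $\operatorname{share}(x,q)$, is the root $p\in(0,1)$ of the scalar equation
$$q=p+h\delta p-h\,\big(1+\Lambda(x,p)\big)(1-p). \tag{4}$$
To specify $\delta$ and $\Lambda$, let $\log N\le t\le N/2$ and put
$$c_t=4\sqrt{Nt}+16t,\qquad \chi(x)=\|x\|^2-N,\qquad \Gamma(x)=8\sqrt t\,\min\big\{D,(\chi(x)+c_t)_+^{1/2}\big\}.$$
Note that $\sqrt N\le c_t\le20\sqrt{Nt}$. We consider two choices.

**Rule I:** $t=\log N$, $\delta=1/2$, and $\Lambda(x,p)=g(\|\mu(x,p)\|)+\Gamma(x)\mathbf 1\{\chi(x)>3c_t\}$.

**Rule II:** $t$ is a parameter, $\delta=e^{-t}$, and $\Lambda(x,p)=\Gamma(x)$.

In both cases, $\Lambda$ is bounded and nonnegative, and its Lipschitz constant in $p$ is at most $D(1+\log(e+D))<1/h$. The right side of (4) is therefore strictly increasing in $p$. It is negative at $p=0$ and exceeds $1$ at $p=1$, so the root exists and is unique.

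**Algorithm 1**

**Input:** The coefficients $Y$, the noise level, and the maps $P,Q,U$.

**Step 1)** Compute $Y^\pm$, $u$, and $X_0$. Draw $k$ uniformly from $\{0,\dots,m-1\}$.

**Step 2)** For $i=1,\dots,k$, draw $W_i\sim\mathcal N(0,I_N)$ and set
$$X_i=\rho X_{i-1}+\sqrt h\,W_i,\qquad V_i=\sqrt h\,X_{i-1}-\rho W_i .$$

**Step 3)** Start from $q=1-\delta$. For $i=k,k-1,\dots,1$, replace $q$ by $\operatorname{update}(X_i,V_i,\operatorname{share}(X_i,q))$. Call the result $q_k$.

**Step 4)** Put $p_k=\operatorname{share}(X_0,q_k)$ and
$$T=p_k\,\Pi P(Y)+(1-p_k)\,\Pi Q(Y).$$
The denoised signal is the inverse wavelet transform of $\sqrt N\,T$.

All the draws are independent. The algorithm evaluates $U$ once and each of $P$ and $Q$ at most $32N$ times. By Jensen's inequality, the upper bounds below also hold for the nonrandomized estimator $E[T\mid Y]$.

## III. CONVERGENCE OF THE CORRECTOR

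We begin with the oracle inequalities, which hold in model (1) for all Borel maps $P,Q,U$.

**Theorem 1:** Under Rule I, for every $F\in\mathbb R^N$,
$$R(T,F)\le R(P,F)+C\,\Omega\Big(\min\big\{R(P,F),\sqrt{N\log N}\big\}\Big), \tag{5}$$
$$R(T,F)\le R(Q,F)+C\,\Omega\big(R(Q,F)+R^+(U,F)\big). \tag{6}$$

**Theorem 2:** Under Rule II with $\log N\le t\le N/2$, for every $F\in\mathbb R^N$,
$$R(T,F)\le R(P,F)+Ce^{-t}, \tag{7}$$
$$R(T,F)\le R(Q,F)+Ct\Big(\sqrt{R^+(U,F)}+N^{1/4}\Big). \tag{8}$$

The predictor enters these bounds only through its risk at the actual signal and the actual noise level. Both theorems are derived in the Appendix from four lemmas.

**Lemma 1:**

i) The function $r\mapsto g(\sqrt r)$ is increasing and concave. In particular, $g(cx)\le c^2g(x)$ for $c\ge1$.

ii) For a random variable $Z\ge0$, we have $Eg(Z)\le2g\big((EZ^{3/2})^{2/3}\big)$.

iii) For $a,\phi\ge0$ and $0<\delta\le1$, we have $a\phi-\delta(e^\phi-1)\le g(a)+a\log(1/\delta)$.

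**Proof:** For i), the derivative at $r=x^2$ is $\frac12[\log(e+x)/x+1/(e+x)]$, which is positive and decreasing.

For ii), we may assume that $\lambda=(EZ^{3/2})^{2/3}$ is finite and positive. Since $\log(1+x)\le\sqrt x$, we have $\log(e+Z)\le\log(e+\lambda)+\sqrt{Z/\lambda}$. Hence $Eg(Z)\le g(\lambda)+\lambda\le 2g(\lambda)$.

For iii), the maximum over $\phi\ge0$ is $0$ if $a\le\delta$, and it is $a\log(a/\delta)-a+\delta$ otherwise. ∎

In the next three lemmas, we fix a value of $Y^+$ such that $F\in\mathcal B$. We denote conditional expectation and probability by $E'$ and $\Pr'$. The maps $\mu_0,\mu_1$ are then deterministic, and
$$X_0\sim\mathcal N(\theta,I_N),\qquad \theta=(F-u)/\tau\in K .$$
Put $\phi_1(p)=-\log p$ and $\phi_0(p)=-\log(1-p)$. For $j=0,1$, let
$$\Delta_j(x,p)=\|\mu(x,p)-\theta\|^2-\|\mu_j(x)-\theta\|^2,\qquad G_j(x,p)=\phi_j(p)-\frac h4\Delta_j(x,p).$$

**Lemma 2:** Fix $x$ and $0<p<1$, and let $V\sim\mathcal N(\sqrt h\,\theta,I_N)$. Then, for $j=0,1$,
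$$0\le E'\phi_j(\operatorname{update}(x,V,p))\le G_j(x,p)\le\tfrac54\phi_j(p).$$

**Proof:** Write $\mu=\mu(x,p)$, $d_j=\mu_j(x)-\mu$, and $w=\exp(-\|V-\sqrt h\,\mu\|^2/4)$. By (3),
$$\phi_j(\operatorname{update}(x,V,p))=\phi_j(p)-\log\frac{w_j}{w}+\log\frac{pw_1+(1-p)w_0}{w}. \tag{9}$$
Let $s_j=\frac h2\langle\theta-\mu,d_j\rangle$. The variable $\log(w_j/w)$ is Gaussian with variance $h\|d_j\|^2/4$ and mean
$$s_j-\frac h4\|d_j\|^2=\frac h4\Delta_j .$$
Since $hD^2=1/2$, we have $|s_j|\le1/4$ and $s_j^2\le h\|d_j\|^2/8$. Therefore
$$E'\frac{w_j}{w}=\exp\Big(s_j-\frac h8\|d_j\|^2\Big)\le e^{s_j-s_j^2}\le1+s_j .$$
As $ps_1+(1-p)s_0=0$, Jensen's inequality shows that the last term of (9) has nonpositive expectation. This proves the middle inequality.

The first inequality is obvious. The last one follows from
$$|\Delta_j|\le2D\|d_j\|\le2D^2(1-e^{-\phi_j(p)})\le\phi_j(p)/h.\qquad∎$$

Let $\zeta=-\langle X_0-\theta,\theta\rangle/\|\theta\|$. If $\theta=0$, let $\zeta$ be the first coordinate of $X_0$. In either case, $\zeta$ is standard Gaussian. Put $\xi=D(e^{\zeta_+/D}-1)$. By convexity of the exponential,
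$$\xi\le e^{\zeta_+},\qquad\text{and}\qquad \xi\le2\zeta_+\ \text{ if }\zeta\le D. \tag{10}$$
From now on, $\Lambda$, $\mu$, and $\Delta_j$ without arguments are evaluated at $(X_0,p_k)$.

**Lemma 3:** Under either rule, with expectations including the random index $k$,
$$E'\Delta_1\le12\delta+4E'g\big((\|\theta\|\xi-\Lambda)_+\big), \tag{11}$$
$$E'\Delta_0\le4E'\Lambda+Cg(\|\theta\|)+C(1+\|\theta\|)\log(1/\delta). \tag{12}$$

**Proof:** We first regard $k$ as fixed and define $q_k,p_k$ by the same recursion for all $k\ge0$. By (4) and the boundedness of $\Lambda$, the values of share are bounded away from $0$ and $1$. Together with Lemma 2, this ensures that the expectations below are finite.

The weight $p_k$ is a function of $(X_0,W_1,\dots,W_k)$. Let $p_k'$ be the same function of $(X_1,W_2,\dots,W_{k+1})$. Steps 2 and 3 give
$$q_{k+1}=\operatorname{update}(X_1,V_1,p_k').$$
The pair $(X_1,V_1)$ is an orthogonal transform of $(X_0,W_1)$. Hence $X_1\sim\mathcal N(\rho\theta,I_N)$ and $V_1\sim\mathcal N(\sqrt h\,\theta,I_N)$, and $V_1$ is independent of $(X_1,p_k')$. By Lemma 2 and a change of measure,
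$$E'\phi_j(q_{k+1})\le E'G_j(X_1,p_k')=E'\big[e^{b\zeta-b^2/2}\,G_j(X_0,p_k)\big],$$
where $b=(1-\rho)\|\theta\|\le\frac45h\|\theta\|\le1/D$.

Convexity gives $e^{b\zeta-b^2/2}\le e^{b\zeta_+}\le1+b\xi$. Using $0\le G_j\le\frac54\phi_j$, we obtain
$$E'\phi_j(q_{k+1})\le E'\Big[\phi_j(p_k)-\frac h4\Delta_j+h\|\theta\|\xi\,\phi_j(p_k)\Big]. \tag{13}$$
Moreover, (4) and the inequality $\log x\le x-1$ imply
$$\phi_1(p_k)-\phi_1(q_k)\le h\delta-h(1+\Lambda)\big(e^{\phi_1(p_k)}-1\big),$$
$$\phi_0(p_k)-\phi_0(q_k)\le h(1+\Lambda)-h\delta\big(e^{\phi_0(p_k)}-1\big).$$

Insert these bounds in (13) and sum over $0\le k<m$. The terms $E'\phi_j(q_k)$ telescope. We have $\phi_j(q_m)\ge0$, $\phi_1(q_0)\le2\delta$, and $\phi_0(q_0)=\log(1/\delta)$. Since $h=1/m$, the remaining sum is an expectation over the uniform index $k$. Thus
$$\tfrac14E'\Delta_1\le3\delta+E'\Big[\|\theta\|\xi\,\phi_1(p_k)-(1+\Lambda)\big(e^{\phi_1(p_k)}-1\big)\Big],$$
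$$\tfrac14E'\Delta_0\le\log\frac1\delta+1+E'\Lambda+E'\Big[\|\theta\|\xi\,\phi_0(p_k)-\delta\big(e^{\phi_0(p_k)}-1\big)\Big].$$

In the first line, use $\Lambda(e^{\phi_1}-1)\ge\Lambda\phi_1$ and then Lemma 1 iii) with $\delta=1$. This gives (11). In the second line, use Lemma 1 iii) together with
$$E'\xi\le C,\qquad E'g(\|\theta\|\xi)\le Cg(\|\theta\|), \tag{14}$$
which follow from (10) and Lemma 1 i), ii). This gives (12). ∎

**Lemma 4:** Write $\chi=\chi(X_0)$. Then
$${\Pr}'\{\chi>2\|\theta\|^2+c_t\}\le e^{-4t}. \tag{15}$$
Furthermore, if $\Lambda\ge\Gamma(X_0)$ whenever $\chi\ge\|\theta\|^2/2-c_t$, then
$$E'\Delta_1\le12\delta+Ce^{-t}. \tag{16}$$

**Proof:** We use the noncentral chi-square bounds of [18, Lemma 8.1]. For $s>0$, each of the events
$$\chi\ge\|\theta\|^2+2\sqrt{(N+2\|\theta\|^2)s}+2s,\qquad \chi\le\|\theta\|^2-2\sqrt{(N+2\|\theta\|^2)s}$$
has probability at most $e^{-s}$. Take $s=4t$, and note that $4\sqrt{2t}\,\|\theta\|$ is bounded both by $\|\theta\|^2+8t$ and by $\|\theta\|^2/2+16t$. This proves (15). With the Gaussian tail bound, it also shows that
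$$\mathcal A=\big\{\chi\ge\|\theta\|^2/2-c_t,\ \ \zeta\le\sqrt{8t}\big\}$$
has probability at least $1-2e^{-4t}$.

On $\mathcal A$, we have $\zeta\le D$, so $\xi\le2\sqrt{8t}$ by (10). We also have $\|\theta\|\le\sqrt2\min\{D,(\chi+c_t)^{1/2}\}$. Hence $\|\theta\|\xi\le\Gamma(X_0)\le\Lambda$ on $\mathcal A$. Using $g(x)\le2x^2$ for $x\ge1$ and the Cauchy–Schwarz inequality, we get
$$E'g\big((\|\theta\|\xi-\Lambda)_+\big)\le E'\big[g(De^{\zeta_+})\mathbf 1_{\mathcal A^c}\big]\le CNe^{-2t}\le Ce^{-t}.$$
Now (16) follows from (11). ∎

Theorems 1 and 2 transfer worst-case guarantees from the reference to the corrected solution. Indeed, take the standard anchor and a star-shaped class $\Theta$. By (2), (6), and (8),
$$R(T,\Theta)\le R(Q,\Theta)+C\,\Omega(R(Q,\Theta))\qquad\text{(Rule I)}, \tag{17}$$
$$R(T,\Theta)\le R(Q,\Theta)+Ct\big(\sqrt{R(Q,\Theta)}+N^{1/4}\big)\qquad\text{(Rule II)}. \tag{18}$$
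The algorithm does not use $\Theta$, so these bounds hold for all such classes at once.

For $\alpha,L>0$ and $0<\nu,\kappa\le\infty$, let $B$ be the Besov ball of sequences satisfying
$$|\beta_{-1,0}|^\kappa+\sum_{j\ge0}\Big(2^{j(\alpha+1/2-1/\nu)}\|\beta_{j,\cdot}\|_{\ell_\nu}\Big)^\kappa\le L^\kappa ,$$
with the usual convention for infinite indices. Let $B_N\subset\mathbb R^N$ be its restriction to the levels $j<J$. We assume that
$$\alpha':=\alpha-\Big(\frac1\nu-\frac12\Big)_+>\frac{\alpha}{2\alpha+1}, \tag{19}$$
which makes the levels $j\ge J$ negligible. This condition holds for all Sobolev balls ($\nu=\kappa=2$) and whenever $\alpha\ge1/\nu$.

**Theorem 3:** Let $\sigma$ be fixed. Let $Q$ be the general empirical Bayes wavelet estimator of [4], restricted to $j<J$, and let $U$ be the standard anchor. The following statements hold uniformly over all predictors $P$.

i) Under Rule I, for every Besov ball satisfying (19),
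$$R(T,B_N)=(1+o(1))\,R^*(B_N)\qquad\text{as }N\to\infty. \tag{20}$$
Moreover, for every $F\in\mathbb R^N$,
$$E\|T-F\|^2\le E\|P(Y)-F\|^2+C\sigma^2N^{-3/4}\log^{5/4}N, \tag{21}$$
$$\big(E\|T-F\|^2\big)^{1/2}\le\big(E\|P(Y)-F\|^2\big)^{1/2}+C\sigma N^{-1/2}\log N. \tag{22}$$

ii) Under Rule II with $t=\log^2N$ and $N\ge16$, (20) holds for every Besov ball satisfying (19) with $\alpha<3/2$. Moreover, for every $F\in\mathbb R^N$,
$$E\|T-F\|^2\le E\|P(Y)-F\|^2+C\sigma^2N^{-\log N}. \tag{23}$$

**Proof:** Let $\mathcal R_\varepsilon(B)$ be the unnormalized minimax risk over $B$ in the infinite sequence model with noise level $\varepsilon$. Condition (19) implies $\nu>1/(\alpha+1/2)$. In this range, [4, Th. 3.4 and Eq. (3.10)] states that
$$\mathcal R_\varepsilon(B)\asymp\varepsilon^{4\alpha/(2\alpha+1)}$$
and that the estimator of [4] has maximum risk $(1+o(1))\mathcal R_\varepsilon(B)$ over $B$. That estimator does not depend on $B$ and acts separately on each level. Therefore
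$$\varepsilon^2R(Q,B_N)\le(1+o(1))\mathcal R_\varepsilon(B).$$

Every $\beta\in B$ satisfies $\|\beta_{j,\cdot}\|\le L2^{-j\alpha'}$. Estimating the levels $j\ge J$ by zero gives
$$\mathcal R_\varepsilon(B)\le\varepsilon^2R^*(B_N)+O(N^{-2\alpha'}).$$
By (19), it follows that
$$R(Q,B_N)\sim R^*(B_N)\asymp N^{1/(2\alpha+1)}. \tag{24}$$

The set $B_N$ is star-shaped, so (17) gives (20) under Rule I. If $\alpha<3/2$, the exponent in (24) exceeds $1/4$, and (18) gives (20) under Rule II.

The remainder in (5) is at most $CN^{1/4}\log^{5/4}N$, which proves (21). It is also at most $C(1+\sqrt{R(P,F)})\log N$, which proves (22). Finally, (23) follows from (7). ∎

Since $Q$ is arbitrary in Theorems 1 and 2, it may also be the TOWER correction of $P$, with a thresholding estimator as anchor. The output then retains any gain produced by TOWER, up to the remainder in (6) or (8). It is protected by (5) or (7) when TOWER does harm.

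## IV. THE PRICE OF CORRECTION

We now show that the remainder in (5) has the right order at every risk level up to order $\sqrt{N\log N}$. The lower bound allows the corrector full knowledge of the predictor, and it requires good behavior only at the zero signal. The proof combines a constrained risk inequality in the spirit of Brown and Low [19], random coding, and the random-sign mixtures used in signal detection [20].

**Theorem 4:** For $0<\gamma<1/2$, there is a constant $r_\gamma$ with the following property. If
$$r_\gamma\le r\le(\gamma N\log N/32)^{1/2},$$
then there is a predictor $P$ such that every estimator $S$ with $R(S,0)\le r^{1/2-\gamma}$ satisfies, at some $F$ with $R(P,F)\le4r$,
$$R(S,F)-R(P,F)\ge\frac{\gamma}{400}\sqrt r\log r, \tag{25}$$
$$\sqrt{R(S,F)}-\sqrt{R(P,F)}\ge\frac{\gamma}{2000}\log r. \tag{26}$$

**Proof:** By scaling, we may take $\varepsilon=1$. Throughout, $r_\gamma$ is chosen sufficiently large. Let $M=\lceil e^{r/2}\rceil$, and let $F^1,\dots,F^M$ belong to $\{\pm\sqrt{r/N}\}^N$. Put
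$$\mathcal L_i=\frac1M\exp\big(\langle F^i,Y\rangle-r/2\big),\qquad \mathcal L=\sum_i\mathcal L_i,\qquad P=\frac1{\mathcal L}\sum_i\mathcal L_iF^i .$$
Thus $P$ is the posterior mean for a uniformly chosen index, and $R(P,F^i)\le4r$. Denote by $E_0$ the expectation when $F=0$, and by $\bar E$ the expectation under the uniform mixture. With $w=r^\gamma$, pointwise minimization over $S$ gives
$$\begin{aligned}\frac1M\sum_i\big[R(S,F^i)-R(P,F^i)\big]+wR(S,0)&=E_0\big[\mathcal L\|S-P\|^2+w\|S\|^2\big]\\&\ge E_0\Big[\frac{w\mathcal L}{w+\mathcal L}\|P\|^2\Big]\\&\ge\frac12\bar E\big[\|P\|^2\mathbf 1\{\mathcal L\le w\}\big].\end{aligned} \tag{27}$$

We average the last expression over independent uniform choices of the $F^i$. By symmetry, we may assume that the true signal is $F^1$. Let $z=\langle Y-F^1,F^1\rangle/\sqrt r$, which is standard Gaussian and independent of the $F^i$. Then
$$\log\mathcal L_1=\sqrt r\,z-(\log M-r/2),\qquad 0\le\log M-r/2\le\log2 .$$
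Hence the event $r^{\gamma/2}\le\mathcal L_1\le r^{3\gamma/4}$ says that $z$ lies in a subinterval of $[0,1]$ of length $\gamma\log r/(4\sqrt r)$. The Gaussian density exceeds $1/5$ there, so this event has probability at least $\gamma\log r/(20\sqrt r)$.

For $i\ge2$, let $v=\langle F^1,F^i\rangle$. Integrating over the noise orthogonal to $F^1$ gives
$$E[M\mathcal L_i\mid F^1,F^i,z]=\exp\Big(\Big(1+\frac z{\sqrt r}\Big)v-\frac{v^2}{2r}\Big).$$
The variable $v$ is a sum of $N$ independent symmetric terms $\pm r/N$. Thus, for $0\le z\le1$,
$$E[\mathcal L-\mathcal L_1\mid z]\le\cosh(2r/N)^N\le e^{2r^2/N}\le r^{\gamma/4}.$$
To check the last step, note that $2r^2/N\le2$ if $r\le N^{1/4}$. Otherwise, $2r^2/N\le(\gamma/16)\log N\le(\gamma/4)\log r$.

By Markov's inequality, with probability at least $\gamma\log r/(40\sqrt r)$ we have both
$$r^{\gamma/2}\le\mathcal L_1\le r^{3\gamma/4}\qquad\text{and}\qquad\mathcal L-\mathcal L_1\le2r^{\gamma/4}.$$
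On this event, $\mathcal L\le w$ and $\mathcal L_1/\mathcal L\ge3/4$, so that $\|P\|\ge\sqrt r/2$. Consequently, for some choice of $F^1,\dots,F^M$ that does not depend on $S$, the last expression in (27) is at least $\gamma\sqrt r\log r/320$.

Since $wR(S,0)\le\sqrt r$, inequality (25) holds at some $F=F^i$. Let $d$ denote its right side. As $d\le5r$ and $R(P,F)\le4r$, the left side of (26) is at least $\sqrt{4r+d}-\sqrt{4r}\ge d/(5\sqrt r)$. ∎

For a class $\Theta$ and a tolerance $A>1$, define the *price of correction* by
$$\mathcal P_A(\Theta)=\sup_P\ \inf_{S:\,R(S,\Theta)\le AR^*(\Theta)}\ \sup_{F\in\mathbb R^N}\Big[E\|S-F\|^2-E\|P(Y)-F\|^2\Big],$$
where $P$ ranges over the predictors with finite risk.

**Theorem 5:** Fix $A>1$ and $0<\eta\le1/8$. Let $\Theta_N\subset\mathbb R^N$ be star-shaped classes with $R^*(\Theta_N)\to\infty$. The following statements hold for all large $N$.

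i) If $R^*(\Theta_N)\ge N^{1/4+\eta}$, then $\mathcal P_A(\Theta_N)\le\sigma^2\exp(-N^{\eta/2})$.

ii) If $R^*(\Theta_N)\le N^{1/4-\eta}$, then, for a constant $c_\eta>0$ depending only on $\eta$,
$$c_\eta\,\sigma^2N^{-3/4}\log^{5/4}N\le\mathcal P_A(\Theta_N)\le C\sigma^2N^{-3/4}\log^{5/4}N .$$

**Proof:** Choose $Q$ with $R(Q,\Theta_N)\le R^*(\Theta_N)+1$. By Jensen's inequality, it can be taken nonrandomized. Use the standard anchor.

i) Apply Rule II with $t=N^{\eta/2}$. The remainder in (18) is $o(R^*(\Theta_N))$ uniformly in $P$, so $T$ meets the constraint for large $N$. The assertion follows from (7).

ii) By (17), the output of Rule I meets the constraint for large $N$, and (5) gives the upper bound. For the lower bound, apply Theorem 4 with $\gamma=\eta$ and $r=(\eta N\log N/32)^{1/2}$. Since $0\in\Theta_N$, every $S$ meeting the constraint satisfies
$$R(S,0)\le AN^{1/4-\eta}\le r^{1/2-\eta}$$
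for large $N$. Then (25) gives the assertion. ∎

By (24), the Besov balls satisfying (19) fall under i) when $\alpha<3/2$ and under ii) when $\alpha>3/2$. In the latter case, the same proof applies with (26) in place of (25). Thus neither (21) nor (22) can be improved in order, even if only the optimal rate over one known ball is requested.

## V. CONCLUSIONS

For Gaussian white noise of known variance, every predictor can be corrected on the same data so as to become exactly and adaptively minimax over the Besov balls satisfying (19). For smoothness below $3/2$, the loss with respect to the predictor can be made smaller than any power of $1/N$ at every signal. For smoothness above $3/2$, the optimal worst-case loss has order $\sigma^2N^{-3/4}\log^{5/4}N$. At smoothness $3/2$, Theorem 3 i) applies, but the optimal price has not been determined.

Some knowledge of the variance is necessary. Suppose that the noise level is $\varepsilon'\ll\varepsilon$ and that $F$ has independent $\mathcal N(0,\varepsilon^2-\varepsilon'^2)$ entries. The data then have the same law as for $F=0$ at level $\varepsilon$. An estimator that ignores the noise level and has $L_2$ risk $o(\sigma^2)$ in the second situation has average risk close to $\sigma^2$ in the first. The predictor $P(Y)=Y$ has risk only $N\varepsilon'^2$ there.

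The results concern Algorithm 1 and do not establish the convergence of the original TOWER rule with nonlinear predictors. No numerical experiments are reported, and the constants have not been optimized. It remains open whether substantially fewer evaluations of the predictor suffice.

## APPENDIX
## PROOFS OF THEOREMS 1 AND 2

We first remove the conditioning on $Y^+$. Let $\mathcal G=\{F\in\mathcal B\}$. Since $T\in\mathcal B$, we have
$$\|T-F\|\le2\tau\sqrt N+\|Y^+-F\|,$$
so $R(T,F)$ is finite. Outside $\mathcal G$, this bound is at most $2\|Y^+-F\|$. The Chernoff inequality with parameter $3/8$ then gives
$$\varepsilon^{-2}E\big[\|T-F\|^2\mathbf 1_{\mathcal G^c}\big]\le8E\big[\chi_N^2\mathbf 1\{\chi_N^2>4N\}\big]=8N\Pr\{\chi^2_{N+2}>4N\}\le32N(2e^{-3/2})^N\le Ce^{-N/2},$$
where $\chi_n^2$ denotes a chi-square variable with $n$ degrees of freedom.

On $\mathcal G$, the projection $\Pi$ does not increase distances to $F$, and $T-F=\tau(\mu-\theta)$. Hence
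$$R(T,F)\le R(P,F)+2E[\mathbf 1_{\mathcal G}E'\Delta_1]+Ce^{-N/2}, \tag{28}$$
$$R(T,F)\le R(Q,F)+2E[\mathbf 1_{\mathcal G}E'\Delta_0]+Ce^{-N/2}. \tag{29}$$
With $\ell=E'\|\mu-\theta\|^2$, we also have
$$2E[\mathbf 1_{\mathcal G}\,\ell]\le R(T,F),\qquad 2E[\mathbf 1_{\mathcal G}\|\theta\|^2]\le R^+(U,F). \tag{30}$$
It remains to estimate $E'\Delta_1$ and $E'\Delta_0$ on $\mathcal G$.

**Proof of Theorem 1:** Let $a=\|\mu\|\le D$. We claim that
$$\big(a\xi-g(a)\big)_+\le e^{3\zeta_+}. \tag{31}$$
The left side vanishes unless $a<e^\xi$. In that case, $a\le e^{2\zeta_+}$. Indeed, this follows from (10) if $\zeta\le D$, and from $a\le D$ if $\zeta>D$. Since $\xi\le e^{\zeta_+}$, the claim follows.

Now $\|\theta\|\le a+\|\mu-\theta\|$ and $\Lambda\ge g(a)$. Thus (31) yields
$$(\|\theta\|\xi-\Lambda)_+\le e^{3\zeta_+}+\|\mu-\theta\|e^{\zeta_+}.$$
By Hölder's inequality with $2/3=1/2+1/6$, the $L^{3/2}$ norm of the right side is at most $C(1+\sqrt\ell)$. Lemma 1 and (11) give
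$$E'\Delta_1\le C\,\Omega(\ell). \tag{32}$$

For a second bound, we distinguish two cases.

- If $\|\theta\|^2>8c_t$, then $\chi\ge\|\theta\|^2/2-c_t$ implies $\chi>3c_t$, and hence $\Lambda\ge\Gamma(X_0)$. Lemma 4 gives $E'\Delta_1\le C$.
- If $\|\theta\|^2\le8c_t$, then (11) and (14) give $E'\Delta_1\le C\Omega(c_t)$.

In both cases,
$$E'\Delta_1\le C\,\Omega\big(\sqrt{N\log N}\big). \tag{33}$$

We turn to $E'\Lambda$. Since $a\le\|\theta\|+\|\mu-\theta\|$, Lemma 1 gives
$$E'g(a)\le C\,\Omega(\|\theta\|^2+\ell).$$
On the event $3c_t<\chi\le2\|\theta\|^2+c_t$, we have $\|\theta\|^2>c_t\ge\sqrt N$. Hence $t\le4\log\|\theta\|$ and
$$\Gamma(X_0)\le16\sqrt t\,\|\theta\|\le32\,g(\|\theta\|).$$
By (15), the event $\chi>2\|\theta\|^2+c_t$ contributes at most $8\sqrt t\,De^{-4t}\le C$ to the expectation of $\Gamma(X_0)$. Substituting these estimates in (12), we find
$$E'\Delta_0\le C\,\Omega(\|\theta\|^2+\ell). \tag{34}$$

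Insert (32)–(34) in (28) and (29). By (30) and the concavity of $\Omega$,
$$R(T,F)\le R(P,F)+C\,\Omega\Big(\min\big\{R(T,F),\sqrt{N\log N}\big\}\Big),$$
$$R(T,F)\le R(Q,F)+C\,\Omega\big(R(T,F)+R^+(U,F)\big).$$
There is an absolute constant $C'$ such that $C\Omega(r)\le r/2+C'$ for all $r\ge0$. Since $R(T,F)$ is finite, it follows that
$$R(T,F)\le2R(P,F)+2C',\qquad R(T,F)\le2R(Q,F)+R^+(U,F)+2C'.$$
Using these two bounds inside $\Omega$ proves (5) and (6). ∎

**Proof of Theorem 2:** Here $\Lambda=\Gamma(X_0)$ and $\delta=e^{-t}$, so Lemma 4 gives $E'\Delta_1\le Ce^{-t}$. Since $t\le N/2$, inequality (7) follows from (28).

The variable $\chi$ has conditional mean $\|\theta\|^2$ and variance $2N+4\|\theta\|^2$. Therefore
$$E'\Lambda\le8\sqrt t\,\big(E'|\chi|+c_t\big)^{1/2}\le C\sqrt t\,\big(\|\theta\|+(Nt)^{1/4}\big).$$
Furthermore, $g(\|\theta\|)\le Ct\|\theta\|$, because $\|\theta\|\le D$ and $t\ge\log N$. Hence (12) gives
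$$E'\Delta_0\le Ct\big(\|\theta\|+N^{1/4}\big).$$
Inequality (8) now follows from (29), (30), and the Cauchy–Schwarz inequality. ∎
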